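# A Square Law for Learning Performative Effects from Overparameterized Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction about a person can change that person's outcome. Mendler-Dünner, Ding and Wang showed that this effect can be identified without randomization when the deployed predictor is more complex than the direct effect of the covariates. We determine how much more complex it must be for the data to be as informative as a randomized experiment. Let the covariates be Gaussian, and let the direct effect and the predictor be bias-free one-hidden-layer ReLU networks of widths $m$ and $M$. Identification requires only $M>2m$. We prove that for *every* normalized predictor of width $M$, the minimax error from $n\ge\mathrm{poly}(M)$ samples is at least $n^{-1/2}(1+m/\sqrt M)$, up to logarithmic factors. An explicit predictor attains this bound, again up to logarithms. Matching a randomized experiment therefore takes width about $m^2$, in every dimension $d\ge2$ and whatever the size of the weights. A deep predictor achieves the same with $O(\log m+\log\log n)$ units.

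## 1 Introduction

A lender who predicts that a client will default may charge a higher rate, and the higher rate may cause the default. Such predictions are called performative (Perdomo et al., 2020). Before replacing its model, the lender would like to know how strongly outcomes respond to predictions. Randomizing the predictions would reveal this, but is often unacceptable. Without randomization the prediction is a function of the covariates, and its effect is confounded with theirs.

Mendler-Dünner, Ding and Wang (2022) found a way out in overparameterization. If the direct effect of the covariates lies in a linear space that does not contain the predictor, the two effects can be separated (their Proposition 5). They also experiment with one-hidden-layer networks, which do not form a linear space, and observe a benefit once the predictor is wider than the direct effect. This leaves open how far overparameterization can replace randomization in finite samples.

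### 1.1 Our work

We answer this question for bias-free ReLU networks with Gaussian covariates. Write $m$ for the width of the direct effect and $M$ for that of the predictor. For $M\ge Cm\log n$ and $n\ge CM^{12}$, the smallest error achievable by any choice of predictor and estimator is

$$\tilde\Theta\left(\frac1{\sqrt n}\Big(1+\frac m{\sqrt M}\Big)\right).$$

Thus $n$ observational records are worth at most about $n\min(1,M/m^2)$ randomized ones.

**A limit for every predictor.** The lower bound (Theorem 4) holds for each deployed network separately. No training procedure or deliberate design avoids it.

**Removing cancellations.** The main obstacle is that the units of a network can be enormous and nearly cancel. We show that every network of width $M$ is a sum of $O(M\log M)$ pieces, each a limit of width-four networks, whose squared norms add up to $O(\log^4M)$ times its own (Proposition 3). The constants do not depend on the dimension or the weights.

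**Attaining the limit.** A sawtooth predictor matches the lower bound (Theorem 5), even when the dimension far exceeds the sample size. A deep network computes the same predictor with logarithmically many units (Corollary 6).

### 1.2 Broader context and related work

Guarantees for learning performative effects typically use exogenous variation in the predictions (Kim and Perdomo, 2023; Gower-Winter and Krempl, 2026; Schmitt, 2026) or variation over time (Cheng et al., 2024). Minimax theory for the partially linear model likewise assumes that the treatment varies given the covariates (e.g., Hu and Simchi-Levi, 2026). We have one deterministic predictor and no such variation. We know of no earlier rates in terms of its width.

The closest statistical result concerns the common mean of $M$ independent Gaussian observations, $m$ of which are shifted. Kotekal and Gao (2024) show that the parametric rate is attainable exactly when $m\lesssim\sqrt M$. Carpentier et al. (2021) treat one-sided shifts. That model corresponds to a predictor made of $M$ orthogonal pieces of equal size, and it explains where a square can come from. Our contribution is that no shallow network does substantially better, however its units interact, and that one network does this well against all narrow networks in any dimension. The threshold $M>2m$ is the analogue of the majority rule for invalid instruments (Kang et al., 2016).

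Our proofs borrow several ideas. Moment-matching priors go back to Lepski et al. (1999). Chen et al. (2023) merge nearby units across scales to learn ill-conditioned networks, with losses that are superpolynomial in the width. Randomly shifted grids and random partitions of unity come from metric geometry (Indyk and Thaper, 2003; Lee and Naor, 2005). The folding construction is due to Montúfar et al. (2014) and Telgarsky (2016).

## 2 The information in a deterministic prediction

### 2.1 Problem setup

We use the separable model of Mendler-Dünner et al., in dimension $d\ge2$:

$$X\sim N(0,I_d),\qquad \hat Y=f(X),\qquad Y=g(X)+\alpha\hat Y+\xi .$$

The noise $\xi\sim N(0,1)$ is independent of $X$. The analyst knows $f$ and observes $n$ independent records $(X,\hat Y,Y)$. The direct effect $g$ and the performative effect $\alpha\in[0,1]$ are unknown. Replacing $f$ by $f'$ changes the expected outcome at $x$ by $\alpha(f'(x)-f(x))$, so $\alpha$ is what the analyst needs.

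We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm under the law of $X$. The letters $c,C$ denote positive absolute constants. Define

$$\mathcal N_m=\Big\{x\mapsto b\cdot x+\sum_{j=1}^m a_j|w_j\cdot x|\Big\},\qquad \mathcal G_m=\{g\in\mathcal N_m:\|g\|_4\le1\}.$$

Since $\mathrm{ReLU}(t)=(t+|t|)/2$, these are the bias-free ReLU networks of width $m$ with a linear term. We assume $g\in\mathcal G_m$ and $f\in\mathcal G_M$, with $1\le m\le M$ and $M\ge2$. The normalization fixes the scale of the output and places no bound on individual weights.

**Definition 1 (minimax error).** Let $\mathrm{err}(f)$ be the infimum of all $\epsilon$ for which some estimator satisfies $P(|\hat\alpha-\alpha|\le\epsilon)\ge3/4$ for every $\alpha\in[0,1]$ and $g\in\mathcal G_m$.

### 2.2 Identifiability and the randomized benchmark

Identification follows from counting kinks.

**Proposition 1 (Identifiability threshold).** *Suppose $f$ has $M$ nonzero units with pairwise non-parallel directions. The data distribution determines $(\alpha,g)$ throughout $[0,1]\times\mathcal G_m$ if and only if $M>2m$.*

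For comparison, suppose $\hat Y$ were an independent random sign. The sample mean of $\hat YY$ would be unbiased for $\alpha$, with variance at most $2/n$. Randomization thus gives error $O(n^{-1/2})$ regardless of $m$.

## 3 How wide the predictor must be

### 3.1 Challenges for estimation

Suppose $f$ is a sum of many small pieces. Increasing $\alpha$ raises the coefficient of every piece slightly. A narrow $g$ cannot reproduce this change, but it can alter a few randomly chosen coefficients by larger amounts. In noise, the two changes can look alike.

Let $\|\cdot\|_{\rm emp}$ denote the root mean square over the sampled covariates.

**Proposition 2 (Masking).** *Let $X$ have any distribution, and let $f=h_*+\sum_{i=1}^Jh_i$. Fix numbers $s_i>0$, $\epsilon>0$ and an integer $K\ge2$, and put $\lambda=8\epsilon\sqrt{nK}\sum_i s_i$. There are random functions $g^0,g^1$ of the form $\sum_i\beta_ih_i$ such that:*

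1. *Each has at most $\lambda$ nonzero coefficients in expectation, and $E|\beta_i|\le K\epsilon$.*
2. *The laws of the sample under $(\alpha,g)=(0,g^0)$ and $(\epsilon,g^1)$ have total variation distance at most*

$$\lambda2^{-K}+\epsilon\sqrt n\,\|h_*\|_2+P\big(\|h_i\|_{\rm emp}>2s_i\text{ for some }i\big).$$

No orthogonality is required. If the pieces have constant width and $s_i=\|h_i\|_2$, an effect of size roughly $m/(\sqrt n\sum_i s_i)$ can be hidden.

Taking the units themselves as pieces does not suffice. Their norms can be arbitrarily large when $\|f\|_4\le1$, and for the predictor of Section 3.3 they add up to order $M^2$. We need pieces that absorb the cancellations.

### 3.2 Hardness for every shallow predictor

Put $G_u[v](x)=(v\cdot x)\,\mathrm{sgn}(u\cdot x)$, with $G_0[v]=0$. A *wedge* is a function $G_u[v]-G_{u'}[v]$. For $u\ne0$, dominated convergence gives

$$G_u[v]=\lim_{t\downarrow0}\frac{|(u+tv)\cdot x|-|u\cdot x|}{t}\quad\text{in }L^4.$$

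Every wedge is therefore a limit of networks in $\mathcal N_4$. If $u$ and $u'$ are nearby unit vectors, the wedge vanishes outside a thin region.

**Proposition 3 (Stable decomposition).** *Let $f=\sum_{j\le M}a_j|w_j\cdot x|$ with unit vectors $w_j$, and let $\rho\in(0,1]$. Then $f$ is a sum of wedges $h_i=G_{u_i}[v_i]-G_{u_i'}[v_i]$, $i\le J$, with $u_i,u_i'\in\{0,\pm w_1,\dots,\pm w_M\}$. They can be assigned sizes $s_i>0$ and scales $r_i\in(0,1]$ such that*

- *(a) $\|h_i\|_p\le s_i\,r_i^{1/p-1/2}$ for $p=1,2,4$, and $|v_i|\le s_i\,r_i^{-3/2}$;*
- *(b) $J\le CM\log M$ and $\sum_i s_i^2\le C(\log M)^4\|f\|_2^2$;*
- *(c) $\sum_{i:\,r_i\le\rho}s_i^2\le C(\log M)^4\sqrt M\,\rho^{1/4}\|f\|_4^2$.*

By (b) and Cauchy–Schwarz,

$$\sum_i s_i\le C\sqrt M\,(\log M)^{5/2}\|f\|_2.\tag{1}$$

Up to logarithms, this is what $M$ orthogonal pieces would give. Part (c) lets us discard wedges that are too thin to be sampled reliably. Combining the two propositions yields our main result.

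**Theorem 4 (Hardness for every predictor).** *If $n\ge CM^{12}$, then every $f\in\mathcal G_M$ satisfies*

$$\mathrm{err}(f)\ge\frac c{\sqrt n}\left(1+\frac m{\sqrt M\,(\log M)^3}\right).$$

For example, a predictor that is wider than $g$ by a fixed factor loses a factor of order at least $m/(\log m)^6$ in sample size relative to randomization.

### 3.3 Accuracy from width

Let $M$ be even, $\Delta=\pi/M$, and $e_t=(\cos t,\sin t)$. The *sawtooth* $f_M$ depends only on $(x_1,x_2)$. It is linear between consecutive rays $e_{j\Delta}$ and satisfies $f_M(e_{j\Delta})=(-1)^j/2$.

We divide the plane into angular blocks and estimate $\alpha$ in each by a high-order finite difference. After averaging over the other coordinates, each unit of $g$ is very smooth except near two angles. It can therefore spoil only a constant number of blocks, and we take the median.

**Theorem 5 (A matching predictor).** *The sawtooth belongs to $\mathcal G_M$. If $M\ge Cm\log n$ and $n\ge CM^5$, then*

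$$\mathrm{err}(f_M)\le\frac C{\sqrt n}\left(1+m\sqrt{\frac{\log n}M}\right).$$

### 3.4 Accuracy from depth

The sawtooth has many symmetries, which a deep network can exploit.

**Corollary 6 (Depth replaces width).** *If $n\ge Cm^{11}$, there is a deep ReLU network $f$ with $O(\log m+\log\log n)$ units such that $\|f\|_4\le1$ and $\mathrm{err}(f)\le Cn^{-1/2}$.*

For large $m$ and $n$ polynomial in $m$, this predictor has far fewer units than the direct effect.

## 4 Discussion

### 4.1 The message for model deployment

Linear width gives identifiability, but the accuracy of an experiment requires nearly quadratic width. Between these thresholds the loss is a property of the data, so a better estimator cannot repair it. Corollary 6 also shows that a parameter count alone does not tell us how informative a deployment will be.

### 4.2 Limitations and extensions

**Bias terms.** The lower bound extends to networks with biases when the covariates follow a Student distribution with three degrees of freedom.

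**Proposition 7 (Networks with biases).** *Let $X$ have density proportional to $(1+|x|^2)^{-(d+3)/2}$. Allow biases and an affine term in both networks, and normalize them in $L^2$ instead of $L^4$. For every $f$ of width $M$, the bound of Theorem 4 holds for all sufficiently large $n$.*

We have not proved the bound for biased networks with Gaussian covariates.

**Sharpness.** The two bounds differ by logarithmic factors, and the upper bound does not cover $2m<M<Cm\log n$. We have not optimized the sample size conditions.

**Worst-case direct effects.** The lower bound concerns guarantees that hold for all $g\in\mathcal G_m$. It is consistent with good performance on particular instances, such as those of Mendler-Dünner et al. Whether their least-squares estimator attains Theorem 5 remains open.

## Appendix A: Proofs

Auxiliary symbols are local to each proof.

### A.1 Proof of Proposition 1

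Two parameter pairs give the same distribution exactly when $(\alpha-\alpha')f=g'-g$. The function $f$ has kinks along $M$ distinct hyperplanes, and $g'-g$ along at most $2m$. For $M>2m$ this forces $\alpha=\alpha'$ and $g=g'$.

For $M\le2m$, write $f=g_1+g_2$ with $g_1,g_2\in\mathcal N_m$. For small $\epsilon>0$, the pairs $(0,\epsilon g_1)$ and $(\epsilon,-\epsilon g_2)$ are admissible and give the same distribution. ∎

### A.2 Proof of Proposition 2

**One coefficient.** Put $b=\sqrt K/4$. Bernstein's inequality gives $|p'(0)|\le(K/b)\max_{[-b,b]}|p|$ for polynomials of degree below $K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-b,b]$, of total variation at most $4\sqrt K$, with $\int p\,d\nu=p'(0)$ for all these polynomials.

For $\delta>0$, let $V^0,V^1$ be compound Poisson variables with jump intensities $\delta\nu_+$ and $\delta\nu_-$. Each is nonzero with probability at most $4\delta\sqrt K$ and has expected absolute value at most $\delta K$. We claim that, for an independent standard normal $N$,

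$$\mathrm{TV}(V^0+N,\;V^1+\delta+N)\le4\delta\sqrt K\,2^{-K}.\tag{2}$$

Fix a Borel set $A$ and let $\psi(y)=P(y+N\in A)$. Differentiating the Gaussian density gives $|\psi^{(K)}|\le\sqrt{K!}$. Let $V_t$ equal $(1-t)\delta$ plus a compound Poisson variable with intensity $t\delta\nu_++(1-t)\delta\nu_-$. Then

$$\frac d{dt}E\psi(V_t)=\delta\,E\left[\int\big(\psi(V_t+y)-\psi(V_t)\big)\,d\nu(y)-\psi'(V_t)\right].$$

The Taylor polynomial of degree $K-1$ of the integrand integrates to $\psi'(V_t)$. The bracket is therefore at most $4\sqrt K\,b^K/\sqrt{K!}\le4\sqrt K\,2^{-K}$ in absolute value. Integrating over $t\in[0,1]$ proves (2).

**All coefficients.** Take independent copies $V_i^0,V_i^1$ with $\delta_i=2\epsilon\sqrt n\,s_i$, and give $g^a$ the coefficients $V_i^a/(2\sqrt n\,s_i)$. Since $\sum_i4\delta_i\sqrt K=\lambda$, the first assertion follows.

Condition on covariates for which $\|h_i\|_{\rm emp}\le2s_i$ for all $i$. The vector $\mathbf h_i\in\mathbb R^n$ of values of $h_i/(2\sqrt n\,s_i)$ has norm at most one. Apart from the term $\epsilon h_*$, the two outcome vectors are

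$$\sum_iV_i^0\mathbf h_i+\boldsymbol\xi\qquad\text{and}\qquad\sum_i(V_i^1+\delta_i)\mathbf h_i+\boldsymbol\xi.$$

Exchange the summands one at a time. For the $i$th exchange, write $\boldsymbol\xi$ as $N\mathbf h_i$ plus an independent Gaussian vector with covariance $I-\mathbf h_i\mathbf h_i^\top$. By (2), the exchanges cost at most $\lambda2^{-K}$ in total. Restoring $\epsilon h_*$ costs at most $\epsilon\sqrt n\|h_*\|_{\rm emp}$. Averaging over the covariates gives the second assertion. ∎

### A.3 Proof of Proposition 3

Let $W=\{\pm w_j\}$ and $\mu=\frac12\sum_ja_j(\delta_{w_j}+\delta_{-w_j})$, so that $f=\int G_w[w]\,d\mu(w)$. For a signed measure $\nu$, write $\hat\nu(\zeta)=\int e^{i\zeta\cdot w}d\nu(w)$. Let $Z\sim N(0,I_d)$ be independent of everything else.

We group the directions at every scale and telescope between scales. Steps 1 and 2 provide the Fourier estimates that control the resulting pieces.

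**Step 1: the norm of $f$ controls $\hat\mu$.** Put $A_\ell=\iint(w\cdot w')^\ell d\mu\,d\mu$. These numbers are nonnegative and vanish for odd $\ell$. We have

$$\Psi(y):=E|\hat\mu(yZ)|^2=\iint e^{-y^2(1-w\cdot w')}d\mu\,d\mu=\sum_\ell e^{-y^2}\frac{y^{2\ell}}{\ell!}A_\ell.$$

The degree-$\ell$ Hermite component of $f$ satisfies $\|f_\ell\|_2^2=b_\ell^2A_\ell$, where $b_\ell$ is the normalized Hermite coefficient of $|\cdot|$. Here $b_0^2=2/\pi$, and $b_\ell^2=\frac2\pi((\ell-3)!!)^2/\ell!\asymp\ell^{-5/2}$ for even $\ell\ge2$. Hence $A_\ell\le C(1+\ell)^{5/2}\|f_\ell\|_2^2$.

For $\Lambda>0$, the integral $\int_0^\rho r^2e^{-\Lambda^2/r^2}(\Lambda/r)^{2\ell}\,dr/\ell!$ is at most $\rho^3$. For $\ell\ge2$, extending it to $(0,\infty)$ bounds it also by $\Lambda^3\Gamma(\ell-3/2)/(2\,\ell!)\le C\Lambda^3\ell^{-5/2}$. Therefore

$$\int_0^\rho r^2\Psi(\Lambda/r)\,dr\le C(1+\Lambda^3)\,\mathcal E(\rho),\qquad \mathcal E(\rho):=\sum_\ell\min\{1,\rho^3(1+\ell)^{5/2}\}\|f_\ell\|_2^2.\tag{3}$$

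Clearly $\mathcal E(1)=\|f\|_2^2$. We also claim that

$$\mathcal E(\rho)\le C\sqrt M\,\rho^{1/4}\|f\|_4^2.\tag{4}$$

Degrees $\ell\le2/\rho$ contribute at most $C\sqrt\rho\,\|f\|_2^2$. For the others, put $t=\sqrt\rho$ and

$$D=\tfrac12\big[f(X\cos t+Z\sin t)+f(X\cos t-Z\sin t)\big]-f(X)\cos t.$$

Unit $j$ contributes to $D$ only if $|w_j\cdot X|\cos t<|w_j\cdot Z|\sin t$, which has probability $2t/\pi$. Cauchy–Schwarz gives $ED^2\le4\|f\|_4^2\sqrt{Mt}$. On the other hand, $E[D\mid X]=\sum_\ell(\cos^\ell t-\cos t)f_\ell(X)$. For $\ell>2/\rho$ we have $\cos^\ell t\le1/e$, while $\cos t>1/2$. Thus $\sum_{\ell>2/\rho}\|f_\ell\|_2^2\le C\,ED^2$, which proves (4).

**Step 2: Fourier transforms control local moments.** Let $L=\sqrt{2\log(40M)}$. We show that there is a random variable $\tau$, with a fixed law and finite fourth moment, that has the following property. If $\nu$ is supported on at most $2M$ points within distance $r$ of $u$, then $t=\int d\nu$ and $z=\int(w-u)\,d\nu$ satisfy

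$$t^2+|z|^2/r^2\le CL^2\,E\big|\hat\nu(\tau Z/(Lr))\big|^2.\tag{5}$$

Choose smooth compactly supported functions with $\chi_0(y)=1$ and $\chi_1(y)=y$ on $[-1,1]$. Give $\tau$ a density proportional to $|\hat\chi_0|+|\hat\chi_1|$. Fourier inversion gives, for each $Z$ and $j=0,1$,

$$\left|\int\chi_j\Big(\frac{Z\cdot(w-u)}{Lr}\Big)d\nu(w)\right|\le C\,E_\tau\big|\hat\nu(\tau Z/(Lr))\big|.$$

All arguments of $\chi_j$ lie in $[-1,1]$ with probability at least $1-4Me^{-L^2/2}=0.9$. Also $|Z\cdot z|\ge|z|/2$ with probability at least $0.6$. When both events occur, the left side equals $|t|$ for $j=0$ and is at least $|z|/(2Lr)$ for $j=1$. Squaring and taking expectations proves (5).

**Step 3: random partitions of unity.** Let $k=\lceil C\log M\rceil\ge2$, and let $\Pi$ be a $k\times d$ standard Gaussian matrix. Consider the event

$$\mathcal A=\{\,|\Pi(w-w')|_\infty\ge2|w-w'|\ \text{ for all }w,w'\in W\,\}.$$

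Its complement has probability at most $4M^2(0.96)^k\le0.1$.

Fix a smooth probability density $\beta$ that is positive exactly on $(0,1)$. Let $\theta$ be the convolution of $1_{[0,1]}$ with $k\beta(k\,\cdot)$, and put $\Theta(y)=\prod_{i\le k}\theta(y_i)$. The integer translates of $\Theta$ sum to one. It is positive exactly on the cube $(0,1+1/k)^k$, whose volume is at most $e$.

Let $\eta$ have density proportional to $|\hat\Theta|^2$, so that its coordinates are independent. We have $\int\theta^2\in[1/2,1]$, $\int(\theta')^2\le Ck$ and $\int(\theta'')^2\le Ck^3$. Plancherel's theorem gives $E\eta_1^2\le Ck$ and $E\eta_1^4\le Ck^3$, hence $E|\eta|^4\le Ck^4$. For $U$ uniform on $[0,1]^k$, it also gives

$$E\sum_{q\in\mathbb Z^k}\Theta(y+U-q)\,\Theta(y'+U-q)=\Big(\int\Theta^2\Big)\,Ee^{i\eta\cdot(y-y')}.\tag{6}$$

Take $\omega$ uniform on $[0,1]$ and copies $U_l$ of $U$, all independent. For levels $l\ge-1$ define

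$$r_l=2^{-l-\omega},\qquad \theta_{l,q}(w)=\Theta(\Pi w/r_l+U_l-q).$$

The *cell* $(l,q)$ is $\{w\in W:\theta_{l,q}(w)>0\}$. On $\mathcal A$ its diameter is at most $r_l$. Fix an ordering of $W$. For $l\ge0$, let $u_{l,q}$ be the first point of each nonempty cell, and set $u_{-1,q}=0$.

**Step 4: the wedges.** Work on $\mathcal A$, and define

$$F_l=\sum_qG_{u_{l,q}}\Big[\int w\,\theta_{l,q}\,d\mu\Big].$$

Then $F_{-1}=0$. For large $l$ all nonempty cells are singletons, so $F_l=f$.

For $Q=(l,q,q')$ with $l\ge0$, put

$$\nu_Q=\theta_{l,q}\,\theta_{l-1,q'}\,\mu,\qquad v_Q=\int w\,d\nu_Q,\qquad h_Q=G_{u_{l,q}}[v_Q]-G_{u_{l-1,q'}}[v_Q].$$

Linearity of $G_u[v]$ in $v$ gives $F_l-F_{l-1}=\sum_{q,q'}h_Q$, so $f=\sum_Qh_Q$. Call $Q$ *active* if its two cells meet and $u_{l,q}\ne u_{l-1,q'}$. All other terms vanish.

Fix an active $Q$ and abbreviate $r=r_l$, $u=u_{l,q}$, $u'=u_{l-1,q'}$. Write $v_Q=tu+z$, where $t,z$ are the moments of $\nu_Q$ from Step 2. We claim that

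$$\|h_Q\|_p\le Cr^{1/p}(r|t|+|z|),\qquad p=1,2,4.$$

For $l=0$ this is immediate, since $r\ge1/2$. For $l\ge1$ we have $|u-u'|\le3r$. The wedge vanishes unless $u\cdot X$ and $u'\cdot X$ differ in sign. This event has probability at most $|u-u'|/2$, and on it $|u\cdot X|\le|(u-u')\cdot X|$. The event depends only on the polar angle of $X$ in a plane containing $u,u'$. Given that angle, any linear form $y\cdot X$ has $L^4$ norm at most $C|y|$. The claim follows.

Assign to $h_Q$ the scale $r_l$ and the size $s_Q=Cr^{1/2}(r|t|+|z|)$, dropping terms of size zero. This proves (a).

**Step 5: summing the sizes.** By (5), on $\mathcal A$,

$$s_Q^2\le Ck\,r_l^3\,E_{\tau,Z}\big|\hat\nu_Q(\tau Z/(Lr_l))\big|^2.$$

Expand the square and apply (6) to $U_l$ and $U_{l-1}$. With $\eta'$ an independent copy of $\eta$, we obtain for every $\zeta$

$$E_{U_l,U_{l-1}}\sum_{q,q'}|\hat\nu_Q(\zeta)|^2\le E_{\eta,\eta'}\big|\hat\mu\big(\zeta+\Pi^\top(\eta+\eta'/2)/r_l\big)\big|^2.$$

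Substitute $\zeta=\tau Z/(Lr_l)$. Given $\tau,\eta,\eta',\omega$, the argument of $\hat\mu$ is distributed as $\Lambda Z/r_l$, where $\Lambda^2=\tau^2/L^2+|\eta+\eta'/2|^2$. Note that $E\Lambda^3\le Ck^3$. Averaging over $\omega$ turns the sum over levels into an integral, and (3) gives

$$E\Big[1_{\mathcal A}\sum_{Q:\,r_l\le\rho}s_Q^2\Big]\le Ck\,E\int_0^\rho r^2\Psi(\Lambda/r)\,dr\le Ck^4\,\mathcal E(\rho).\tag{7}$$

**Step 6: counting the wedges.** Given $\Pi$ and $\omega$, the expected number of level-$l$ cells containing a point $w$ is at most $e$. The expected number containing $w$ but not $w'$ is the volume of a cube minus a translate of itself. It is at most $e|\Pi(w-w')|_1/r_l$.

Level zero thus has at most $2Me^2$ active triples in expectation. For $l\ge1$, charge each active triple to the first point $w$ in the intersection of its cells. At least one of $u_{l,q},u_{l-1,q'}$ differs from $w$. That point precedes $w$ and, on $\mathcal A$, lies within $2r_l$ of it.

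Let $w'$ be a nearest point to $w$ among those preceding it, chosen in advance. Then $|w-w'|\le2r_l$, and $w'$ is missing from one of the two cells. The shifts are independent and $E|\Pi(w-w')|_1\le k|w-w'|$. So, given $\omega$, the expected charge to $w$ on $\mathcal A$ is at most

$$\sum_{l:\,r_l\ge|w-w'|/2}2e^2k\,\frac{|w-w'|}{r_l}\le8e^2k.$$

Hence $E[1_{\mathcal A}J]\le CMk$.

Apply Markov's inequality to this bound, and to (7) at both $1$ and $\rho$. With positive probability, $\mathcal A$ holds and all three quantities are at most ten times their bounds. Together with (4), this proves (b) and (c). ∎

### A.4 Proof of Theorem 4

The pairs $(\alpha,g)=(0,0)$ and $(0.1/\sqrt n,0)$ give laws at total variation distance at most $0.1$. Hence $\mathrm{err}(f)\ge c/\sqrt n$.

For the second term, choose a small constant $c_0$ and set

$$\epsilon=\frac{c_0\,m}{\sqrt{nM}\,(\log M)^3},\qquad K=\lceil2\log_2M\rceil,\qquad\rho=M^{-10}.$$

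The even and linear parts of $f$ are $(f(x)\pm f(-x))/2$, so both have $L^4$ norm at most one. Decompose the even part by Proposition 3. Let $h_*$ be the sum of the wedges of scale at most $\rho$. Parts (b) and (c) give $\|h_*\|_2^2\le C(\log M)^5/M$.

Apply Proposition 2 to the remaining wedges together with the linear part, which we give size and scale one. By (1), $\lambda\le Cc_0m$. Since $m\le M$, both $\lambda2^{-K}$ and $\epsilon\sqrt n\|h_*\|_2$ are at most $Cc_0$. By (a) and Chebyshev's inequality,

$$P(\|h_i\|_{\rm emp}>2s_i)\le\frac{\|h_i\|_4^4}{9ns_i^4}\le\frac1{9n\rho}.$$

These probabilities sum to at most $CM^{11}(\log M)/n$. Moreover,

$$E\|g^a\|_4\le K\epsilon\rho^{-1/4}\sum_is_i\le CM^4/\sqrt n,\qquad a=0,1.$$

Choose $c_0$ small and the constant in $n\ge CM^{12}$ large. The two sample laws are then within $0.1$ in total variation. By Markov's inequality, each $g^a$ has at most $m/4$ nonzero coefficients and $\|g^a\|_4<1$ with probability at least $0.9$. In that case it is an $L^4$ limit of members of $\mathcal G_m$. An estimator's guarantee extends to such limits, because the sample law is continuous in total variation as a function of $g\in L^2$.

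Suppose an estimator had accuracy better than $\epsilon/2$. The event $\hat\alpha<\epsilon/2$ would have probability at least $0.9\cdot\frac34=0.675$ under the first law and at most $0.325$ under the second. This is a contradiction, so $\mathrm{err}(f)\ge\epsilon/2$. ∎

### A.5 Proof of Theorem 5

**The predictor.** The function $\sum_{j=0}^{M-1}(-1)^j|e_{j\Delta+\pi/2}\cdot(x_1,x_2)|$ is nonzero and linear between consecutive rays $e_{j\Delta}$. Since $M$ is even, it changes sign under rotation by $\Delta$. It is therefore a multiple of $f_M$, and $f_M\in\mathcal N_M$.

Let $(R,T)$ be the polar coordinates of $(X_1,X_2)$, and let $I_j=[(j-\frac12)\Delta,(j+\frac12)\Delta)$. For $T\in I_j$,

$$f_M(X)=(-1)^j\,\frac R2\,\frac{\sin(\Delta/2-|T-j\Delta|)}{\sin(\Delta/2)}.$$

Thus $\|f_M\|_4\le\|R\|_4/2<1$, and $E[f_M1\{T\in I_j\}]=(-1)^j\gamma$ with $\gamma\asymp1/M$.

**Block contrasts.** Let $K=\lceil15\log_2n\rceil$ and $B=\lfloor M/K\rfloor$. Define weights by

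$$\sum_{j=0}^{2K-1}p_jz^j=\Big(\frac{1+z}2\Big)^K\,\frac{1+z+\dots+z^{K-1}}K.$$

They lie in $[0,1/K]$ and sum to one. For blocks $b=0,\dots,B-1$, put

$$\psi_b(X)=\frac1\gamma\sum_{j=0}^{2K-1}(-1)^jp_j\,1\{T\in I_{2Kb+j}\}.$$

These functions have disjoint supports and satisfy

$$E[\psi_bf_M]=1,\qquad|\psi_b|\le CB,\qquad E\psi_b^2\ge cB.\tag{8}$$

**One direction affects few blocks.** Fix $u\ne0$ and $v$. Split them as $(\bar u,u_\perp)$ and $(\bar v,v_\perp)$, with $\bar u,\bar v\in\mathbb R^2$. Choose $t_u$ such that $\bar u\cdot e_t=|\bar u|\sin(t-t_u)$. We claim that if block $b$ has angular distance at least $5K\Delta$ from $t_u+\pi\mathbb Z$, then

$$|E[\psi_bG_u[v]]|\le C|v|2^{-K}.\tag{9}$$

Let $H(t)=E[G_u[v]\mid T=t]$, and let $\varphi$ be the standard normal density. If $u_\perp\ne0$, integrating out the last $d-2$ coordinates gives

$$H(t)=2E_R\left[R\,(\bar v\cdot e_t)\int_0^y\varphi+\frac{v_\perp\cdot u_\perp}{|u_\perp|}\,\varphi(y)\right],\qquad y=\frac{R|\bar u|\sin(t-t_u)}{|u_\perp|}.$$

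Consider a complex disc of radius $K\Delta$ centered in the block. The distance assumption forces $K\Delta\le\pi/10$, and on the disc $|\mathrm{Im}\,t|\le\frac12|\sin(\mathrm{Re}\,t-t_u)|$. It follows that $|\mathrm{Im}\,y|\le\frac12|\mathrm{Re}\,y|$, so $\mathrm{Re}(y^2)\ge\frac35|y|^2$. Both $\varphi(y)$ and $\int_0^y\varphi$ are then bounded by absolute constants.

Hence $H$ extends analytically to the disc, with $|H|\le C|v|$. The same holds if $u_\perp=0$, since $H$ is then locally $\pm(ER)\,\bar v\cdot e_t$. Cauchy's estimate gives $|H^{(K)}|\le C|v|K!/(K\Delta)^K\le C|v|\Delta^{-K}$ on the block.

The sum $\sum_j(-1)^jp_jH(t+j\Delta)$ is $2^{-K}$ times an average of signed $K$th differences of step $\Delta$. It is therefore at most $C|v|2^{-K}$ in absolute value. Integrating over $t\in I_{2Kb}$ and dividing by $2\pi\gamma$ proves (9). The same argument bounds $|E[\psi_b\,(v\cdot X)]|$ by $C|v|2^{-K}$ for every block.

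**A narrow network affects few blocks.** Apply Proposition 3 to the even part of $g\in\mathcal G_m$, repeating a direction if $m=1$. By (1), $\sum_is_i\le n$.

By (a), the wedges of scale at most $n^{-8}$ have total $L^1$ norm at most $n^{-3}$. They contribute at most $CBn^{-3}$ to $|E[\psi_bg]|$. The other wedges satisfy $\sum_i|v_i|\le n^{13}$. They involve only $m$ directions up to sign, and each direction excludes at most 14 blocks from (9). The linear part of $g$ contributes at most $C2^{-K}$. Since $2^{-K}\le n^{-15}$, we conclude that

$$|E[\psi_bg]|\le1/n\quad\text{for all but at most }14m\text{ blocks.}\tag{10}$$

**The estimator.** Draw an independent Poisson variable $N$ of mean $n/2$. Let $\hat\alpha$ be a median of

$$S_b=\frac2n\sum_{i\le N}\psi_b(X^{(i)})\,Y^{(i)},\qquad b=0,\dots,B-1.$$

If $N>n$, output zero. This has probability at most $2/n$, so we may analyze $S_b$ with an infinite sample. The $S_b$ are then independent, with means $\alpha+E[\psi_bg]$ and variances $\sigma_b^2=\frac2nE[\psi_b^2Y^2]$.

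We have $E[Y^2\mid X]\ge1$ and $\|Y\|_4\le4$. By (8) and disjointness of the supports, $\sigma_b^2\ge cB/n$ and $\sum_b\sigma_b^2\le CB^2/n$. At least half the blocks therefore have $\sigma_b\le\bar\sigma:=C\sqrt{B/n}$.

We use the Berry–Esseen inequality for Poisson sums (Korolev and Shevtsova, 2012). A standardized sum of a Poisson($\lambda$) number of independent copies of $V$ is within Kolmogorov distance $CE|V|^3/(\sqrt\lambda\,(EV^2)^{3/2})$ of the normal distribution function $\Phi$. For $S_b$ this distance is at most $CB^{3/2}/\sqrt n\le1/B$. For the blocks in (10), the bias divided by $\sigma_b$ is also at most $1/B$.

For $0\le x\le1$ we have $\Phi(x)\ge\frac12+\frac x3$. Consequently,

$$E\,\#\{b:S_b\le\alpha+x\bar\sigma\}\ge\sum_b\Phi(x\bar\sigma/\sigma_b)-14m-2\ge\frac B2+\frac{Bx}6-16m.$$

Take $x=6(16m+2\sqrt B)/B$, which is at most one because $M\ge Cm\log n$. The count has mean at least $B/2+2\sqrt B$ and variance at most $B/4$. It exceeds $B/2$ with probability at least $15/16$. The same argument applies below $\alpha$. So, with probability at least $7/8-2/n\ge3/4$,

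$$|\hat\alpha-\alpha|\le x\bar\sigma\le\frac C{\sqrt n}\Big(1+\frac m{\sqrt B}\Big).$$

Since $B\ge cM/\log n$, the theorem follows. ∎

### A.6 Proof of Corollary 6

Let $M=2^q$ be the smallest power of two above $Cm^2\log n$. If $n/m^{11}$ exceeds a sufficiently large constant, Theorem 5 applies and gives $\mathrm{err}(f_M)\le C/\sqrt n$.

The fold $(x_1,x_2)\mapsto(x_1,|x_2|)$ uses four ReLUs and preserves $f_M$. Rotation by a multiple of $\Delta$ multiplies $f_M$ by a fixed sign. Fold once. Then, for $i=1,\dots,q$, rotate by $-\pi/2^i$ and fold again. After step $i$ the angle lies in $[0,\pi/2^i]$. At the end it lies in $[0,\Delta]$, where $f_M$ is linear. This computes $f_M$ with $4(q+1)$ units. ∎

### A.7 Proof of Proposition 7

Let $F$ be even and positively homogeneous of degree one on $\mathbb R^{d+1}$. Central projection from the sphere gives

$$\int_{S^d}F^2=2\int_{\mathbb R^d}F(1,x)^2\,(1+|x|^2)^{-(d+3)/2}\,dx.$$

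So $F\mapsto F(1,\cdot)$ is a constant multiple of an isometry, from the Gaussian $L^2$ norm to the $L^2$ norm of $X$.

The predictor $f$ is the image of an even bias-free network of width $M$ plus a term $(v\cdot(x_0,x))\,\mathrm{sgn}(x_0)$, which represents the affine part. That term is a limit of even networks of width two. Approximate it and apply Proposition 3 with width $M+2$. We obtain $f=h_*+\sum_ih_i$ with

$$\|h_*\|_2\le1/M,\qquad\sum_i\|h_i\|_2\le C\sqrt M\,(\log M)^{5/2}.$$

Each $h_i$ is an $L^2$ limit of width-four networks with biases.

Discard zero pieces and apply Proposition 2 with $s_i=\|h_i\|_2$ and the values of $\epsilon,K$ from A.4. As $n\to\infty$, the probability that some $\|h_i\|_{\rm emp}$ exceeds $2s_i$ tends to zero by the law of large numbers. Also $E\|g^a\|_2\le K\epsilon\sum_is_i\to0$. The rest of A.4 applies with $L^2$ in place of $L^4$. ∎
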